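# A Short Proof of Stability and Cost Bounds for Job Scheduling with Online Migration in Cloud Computing Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Haritha and Singh that bounds the workload, server running cost and job migration cost of their drift plus penalty scheduler for known job sizes and online migration. The scheduler greedily minimizes a nonnegative potential plus its migration penalty. Only arriving work can raise this potential, so one inequality bounds the migrations on every sample path. One drift inequality gives the other two bounds. For bounded i.i.d. arrivals strictly inside the capacity region, we obtain all three bounds with explicit constants. They imply the original workload bound outright. They imply the two original cost bounds under two premises that the original proof also uses: a bound on the work arriving per slot, and work conservation within each VM type. Examples show that the original constants can fail if either premise is dropped.

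## 1 Introduction

A cloud computing platform runs jobs on virtual machines (VMs) hosted by physical servers. It saves energy by packing jobs onto few servers and switching the others off. Doing so interrupts jobs, whose states must be saved and later reloaded. A scheduler therefore has to balance backlog, server running cost and job migration cost.

Haritha and Singh [1] proposed a scheduler that gives these two costs weights $V$ and $U$, respectively. Their main result, [1, Theorem 4.1], concerns known job sizes and online migration. It bounds the average workload by $O(1+U+V)$, the excess running cost by $O((1+U)/V)$, and the migration cost by $O(1/U)$. We give a simpler proof of this result and identify the premises that its constants need.

### 1.1 Related Work

Tassiulas and Ephremides [3] introduced max-weight scheduling and its analysis by quadratic drift. Maguluri et al. [4] applied it to VM scheduling. Neely [5] developed the drift plus penalty method, including decisions that are optimal only up to an additive constant. Eryilmaz and Srikant [6] made systematic use of the fact that service goes unused only when a queue is emptied. Our workload and running cost bounds rest on these standard ideas.

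Krishnasamy et al. [7] controlled the switching cost of base stations by changing the active set on a slow time scale. Hsieh et al. [8] and Wang et al. [9] used queue dependent biases against reconfiguration, and bounded the time between reconfigurations from below. In supervisory control, Hespanha et al. [10] bounded the number of switches of a hysteresis rule by the variation of its inputs. Our migration bound is in the same spirit, and is an instance of the potential method of amortized analysis [11].

The closest work is [1], which has an earlier conference version [2]. The proof in [1, Appendix II] compares the scheduler with an optimal static policy and with a configuration that preempts no job. We take both comparisons, and the quadratic function of the workload, from that proof. We know of no later proof of the theorem.

### 1.2 Our Contribution

1. We read the scheduler's objective as a nonnegative potential that departures cannot increase. The migration bound then takes one inequality. It needs no summation by parts, no estimate of the final workload, and no bound on how fast the workload falls.
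2. We derive the workload and running cost bounds from one sample path inequality. It needs neither the auxiliary migration-blind scheduler nor the split at a workload threshold used in [1].
3. We prove the three bounds for the algorithm exactly as written in [1]. Under the premises (H1) and (H2) below, both used in [1], our constants are at most the original ones. We show by examples that neither premise can be removed from the original statement.

*Organization of the paper.* Section 2 describes the model, and Section 3 states the algorithm and the results. Section 4 gives the examples, which the proof does not use. Section 5 concludes. The complete proof is in Appendix I.

## 2 ONLINE MIGRATION: SYSTEM MODEL

The model is that of [1]. There are $L$ servers and $M$ types of VMs. Server $l$ has a finite set $\mathcal W^l\subset\mathbb Z_+^M$ of feasible VM configurations, each with at most $N_{\max}$ VMs. A type-$(m,s)$ job needs a type-$m$ VM for $s$ more slots, where $1\le s\le S$. We put

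$$K=LN_{\max},\qquad \sigma=S(S+1)/2,$$

and write $|\cdot|$ and $\|\cdot\|$ for the $\ell_1$ and Euclidean norms.

*Job arrival model.* In slot $t$, $A_{m,s}(t)\le A_{\max}$ jobs of type $(m,s)$ arrive. The arrays $A(t)$ are i.i.d. with mean $\lambda$, and $A(t)$ is independent of the history up to the decisions of slot $t$. The arriving type-$m$ work and its mean are

$$W_m(t)=\sum_s sA_{m,s}(t),\qquad \rho_m=\sum_s s\lambda_{m,s}.$$

### 2.1 Queue Length Evolution

Let $Q_{m,s}(t)$ be the number of type-$(m,s)$ jobs present. A job service configuration of server $l$ is a nonnegative integer matrix $(N_{m,s})$ whose vector of row sums lies in $\mathcal W^l$. In slot $t$, server $l$ offers such a configuration $\bar N^l(t)$. It actually serves $N^l(t)\le\bar N^l(t)$, where

$$\sum_l N^l_{m,s}(t)=\min\Big\{Q_{m,s}(t),\ \sum_l\bar N^l_{m,s}(t)\Big\}.\tag{1}$$

A served job loses one unit of size and leaves when its size reaches zero. Hence, with $N^l_{m,S+1}=0$,

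$$Q_{m,s}(t)\ge\sum_l N^l_{m,s+1}(t-1).\tag{2}$$

The initial state $(Q(0),N(-1))$ is any fixed feasible state satisfying (2). We use the following totals.

| Symbol | Description |
|---|---|
| $J_m(t)=\sum_s sQ_{m,s}(t)$ | Type-$m$ workload |
| $X_m(t)=\sum_{l,s}\bar N^l_{m,s}(t)$ | Type-$m$ VMs offered |
| $D_m(t)=\sum_{l,s}N^l_{m,s}(t)$ | Type-$m$ VMs used |

They satisfy

$$J(t+1)=J(t)-D(t)+W(t),\qquad 0\le D(t)\le X(t),\qquad |X(t)|\le K.\tag{3}$$

### 2.2 Costs

A configuration $N$ with row sums $w$ has server running cost

$$C_1(N)=c(w)=c_0\mathbf 1_{\{w\ne0\}}+\sum_m c_mw_m,$$

with nonnegative coefficients. Offering $N$ after serving $n$ has job migration cost

$$C_2(n,N)=\sum_{m}\sum_{s<S}(n_{m,s+1}-N_{m,s})^+\in[0,N_{\max}].$$

The total costs in slot $t$ are

$$C(t)=\sum_lC_1(\bar N^l(t)),\qquad R(t)=\sum_lC_2(N^l(t-1),\bar N^l(t)).$$

We write $\langle f\rangle=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[f(t)]$. This equals the time average in [1] whenever that limit exists.

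### 2.3 System Capacity

The optimal static running cost is

$$\bar C_{\rm opt}(\lambda)=\min\Big\{\sum_l\mathbb E[c(w^l)]\ :\ \sum_l\mathbb E[w^l_m]\ge\sum_s s\lambda_{m,s}\ \text{ for all } m\Big\},\tag{4}$$

where the minimum is over random configurations $w^l\in\mathcal W^l$. This is problem (12) of [1] with the per-server arrival rates eliminated. The capacity region $\Lambda$ consists of the $\lambda$ for which the constraints can be met with equality. As in [1], $\lambda+\epsilon$ means that $\epsilon$ is added to every $\lambda_{m,s}$.

## 3 ONLINE MIGRATION: SCHEDULING WITH KNOWN JOB SIZES

### 3.1 Drift plus Penalty based Algorithm

**Algorithm 1** (Haritha and Singh [1]). Fix $U,V\ge0$. In slot $t$, each server $l$ does the following.

1. It finds the job service configurations $N$ that maximize
$$\sum_mJ_m(t)\sum_sN_{m,s}-VC_1(N)-UC_2(N^l(t-1),N).\tag{5}$$
2. Among these it offers one that maximizes $\sum_{m,s}Q_{m,s}(t)N_{m,s}$. Remaining ties are broken arbitrarily.

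Jobs are then assigned in any way satisfying (1), for instance by Steps 2–4 of [1, Algorithm 1].

The proof in [1] uses two premises, for all $m$ and $t$.

- **(H1)** $W_m(t)\le SA_{\max}$.
- **(H2)** $D_m(t)=\min\{X_m(t),\sum_sQ_{m,s}(t)\}$.

Premise (H1) enters the constants in [1, Appendix II]. It holds if $A_{\max}$ bounds the type-$m$ arrivals of all sizes together.

Premise (H2) is asserted in [1, Section 4.1] as a consequence of the tie-breaking rule. That rule can, however, send all spare VMs of a type to one size while jobs of other sizes wait. One can enforce (H2) by *refill*: after the assignment (1), each idle VM takes a waiting job of its type if there is one, and $N^l(t)$ includes these jobs. Relations (2) and (3) remain true.

The following theorem assumes neither premise.

**Theorem 3.1.** *Let $\lambda+\epsilon\in\Lambda$ with $\epsilon>0$. Run Algorithm 1, as written or with refill. Put $\kappa=S$ if (H2) holds and $\kappa=\sigma$ otherwise, and let*

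$$B=\tfrac12\mathbb E\|W(0)\|^2+\tfrac14(\kappa+2)K^2.$$

*Then, with $V>0$ in (b) and $U>0$ in (c),*

$$\text{(a)}\quad\langle|J|\rangle\le\frac{B+UK+V\bar C_{\rm opt}(\lambda+\epsilon)}{\epsilon\sigma},$$

$$\text{(b)}\quad\langle C\rangle\le\frac{B+UK}{V}+\bar C_{\rm opt}(\lambda+\epsilon),$$

$$\text{(c)}\quad\langle R\rangle\le\frac{K|\rho|}{U}.$$

**Corollary 3.1** ([1, Theorem 4.1], with its premises made explicit). *In the setting of Theorem 3.1, let*

$$B_2=\tfrac{MS}{2}\big(SA_{\max}^2+2(LN_{\max})^2\big),\qquad B_4=LMSA_{\max}N_{\max}+LMN_{\max}^2.$$

*(a) In all cases, $\langle|J|\rangle\le\big(B_2+ULN_{\max}+V\bar C_{\rm opt}(\lambda+\epsilon)\big)/\epsilon$.*

*(b) Under (H1) and (H2), $\langle C\rangle\le(B_2+ULN_{\max})/V+\bar C_{\rm opt}(\lambda+\epsilon)$. If $\sigma+2\le4MS$, then (H1) alone suffices.*

*(c) Under (H1), $\langle R\rangle\le B_4/U$.*

**Remark 3.1.** The premises affect only the constants. The tradeoff in $U$ and $V$ claimed in [1] holds without them. The condition $\sigma+2\le4MS$ covers the online migration experiments of [1], where $M=3$ and $S=10$.

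*Proof.* Both results are proved in Appendix I. ∎

## 4 Examples

We now show that the premises in Corollary 3.1 cannot be omitted. In each example $A_{\max}=1$, $c_0=1$ and $c_m=0$ for $m\ge1$, so $C(t)$ counts active servers. A *burst* consists of one job of each size $1,\dots,S$, all of one type, and brings work $\sigma$. In each example $\lambda+\epsilon\in\Lambda$ for small $\epsilon$.

**Example 1: part (c) without (H1).** Take $M=1$, $S=40$, $L=\sigma=820$ and $\mathcal W^l=\{0,1\}$. Let $U=\sigma/4$ and $V=\sigma^2+\sigma/2$. The system starts empty, and each slot brings a burst with probability $1/2$.

Suppose that $J$ is a multiple of $\sigma$. Then $|J-V|>U$, so all servers are on if $J>\sigma^2$ and all are off otherwise. When they are on, $J>\sigma D$, so no VM is idle by Lemma I.1. Thus $J$ remains a multiple of $\sigma$.

Once $J$ has reached $\sigma^2$, the servers are on exactly in the slots that follow a burst. They therefore all switch off in a quarter of the slots. At each such time, each of the $820$ jobs just served has either finished or is preempted. Jobs finish at a rate no greater than their arrival rate, $S/2=20$. Hence

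$$\langle R\rangle\ge205-20=185,\qquad\text{whereas}\qquad B_4/U=4(S+1)=164.$$

**Example 2: part (b) without (H1).** Take $L=1$, $M=2$, $S=1.6\times10^6$ and $\mathcal W^1=\{0,\dots,k\}^2$ with $k=200$. Let $U=0$, $V=k\sigma/4$ and $p=k/(4\sigma)$. Each slot brings a type-1 burst, a type-2 burst or nothing, with probabilities $p$, $p$ and $1-2p$.

The server is on whenever $|J|>\sigma/4$, and each $J_m$ falls by at most $k$ per slot. So every burst keeps the server on for the next $3\sigma/(4k)$ slots, which is an integer. From any initial state, with or without refill,

$$\langle C\rangle\ge1-(1-2p)^{3\sigma/(4k)}\ge1-e^{-3/8}>0.31.$$

Using only the configurations $(k,k)$ and $(0,0)$ in (4) gives $\bar C_{\rm opt}(\lambda+\epsilon)\le1/4+\epsilon\sigma/k$. Also $B_2/V\le8/k+64k/S=0.048$. The right side of Corollary 3.1(b) is thus below $0.30$ for small $\epsilon$.

**Example 3: part (b) without (H2).** Take $L=M=1$, $S=400$ and $\mathcal W^1=\{0,\dots,10\}$. Let $U=0$ and $V=10\sigma+5$, and run Algorithm 1 as written. Each slot brings one job of size $1$ with probability $1/2$, so (H1) holds. Initially there is one job of each size $2,\dots,S$.

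While these initial jobs remain unserved, $J=\sigma-1+Q_{1,1}$. The server therefore turns on exactly when $Q_{1,1}$ reaches $2$. That queue is then the unique longest one and receives all ten VMs. So the initial jobs are never served, and $\langle C\rangle=1/4$. But $B_2/V=120000/802005<0.15$ and $\bar C_{\rm opt}(\lambda+\epsilon)=0.05+\epsilon\sigma/10$, so the bound fails for small $\epsilon$.

This last example uses a nonempty initial state, which the statement of [1, Theorem 4.1] allows. We do not know whether (H2) is needed for the constant $B_2$ when (H1) holds and the system starts empty.

## 5 Conclusion

We proved the workload and cost bounds for the scheduler of Haritha and Singh by summing two one-slot inequalities. The migration bound holds because each migration spends $U$ units of a nonnegative potential that only arrivals replenish. The original constants follow under the two premises of the original proof. Without those premises, the same tradeoff holds with the constants of Theorem 3.1.

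## Appendix I: Proof of Theorem 3.1 and Corollary 3.1

Define the potential

$$\Psi(t)=\sum_m\big(K-X_m(t)\big)J_m(t)+VC(t)\ \ge\ 0.$$

The objectives (5) of the servers add up to

$$J\cdot X-VC-UR=K|J|-(\Psi+UR).$$

So in each slot, Algorithm 1 minimizes $\Psi+UR$ over all choices of configurations.

### Job migration cost

For $t\ge1$, one available choice is for every server to offer the same number of VMs of each type as in slot $t-1$, leaving each unfinished job on its VM. This preempts nothing. Since $J(t)\le J(t-1)+W(t-1)$,

$$\Psi(t)+UR(t)\ \le\ \sum_m\big(K-X_m(t-1)\big)J_m(t)+VC(t-1)\ \le\ \Psi(t-1)+K|W(t-1)|.$$

Summing and using $\Psi(T)\ge0$ gives, for every arrival sequence,

$$U\sum_{t=1}^{T}R(t)\le\Psi(0)+K\sum_{t=0}^{T-1}|W(t)|.$$

Take expectations, divide by $UT$ and let $T\to\infty$. This proves (c).

### Workload and server running cost

From here on we omit the argument $t$ where possible.

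**Lemma I.1.** *If $D_m<X_m$, then $J_m\le\kappa D_m$.*

*Proof.* Under (H2), every type-$m$ job is in service, so $J_m\le SD_m$.

Otherwise the algorithm runs as written. By (1), some size $s$ has $\sum_l\bar N^l_{m,s}>Q_{m,s}$, and this queue is served in full, so $Q_{m,s}\le D_m$. By (2), some server has $\bar N^l_{m,s}(t)>N^l_{m,s+1}(t-1)$. Reassigning one of these VMs to any other size $s'$ keeps the row sums and does not increase $C_2$, so it gives another maximizer of (5). Step 2 then forces $Q_{m,s'}\le Q_{m,s}$. Hence $J_m\le\sigma Q_{m,s}\le\sigma D_m$. ∎

By the lemma, $J\cdot(X-D)\le\kappa\sum_mD_m(X_m-D_m)\le\kappa K^2/4$. Also $\|W-D\|^2\le\|W\|^2+K^2$. Squaring (3) therefore gives

$$\tfrac12\|J(t+1)\|^2-\tfrac12\|J(t)\|^2\le J\cdot(W-X)+\tfrac12\|W\|^2+\tfrac14(\kappa+2)K^2.\tag{6}$$

Put $C^*=\bar C_{\rm opt}(\lambda+\epsilon)$. No choice of configurations preempts more than $K$ jobs. So, for all $w^l\in\mathcal W^l$, Step 1 gives

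$$VC-J\cdot X\le V\sum_lc(w^l)-J\cdot\sum_lw^l+UK.$$

Averaging over an optimal solution of (4) for $\lambda+\epsilon$, we get

$$VC-J\cdot X\le VC^*-J\cdot\rho-\epsilon\sigma|J|+UK.\tag{7}$$

Add $VC$ to both sides of (6), apply (7), and take expectations. These are finite because $J(t)$ is bounded for each $t$. The term $J\cdot(W-\rho)$ has mean zero because $W(t)$ is independent of $J(t)$. Summing over $t<T$ yields

$$\sum_{t=0}^{T-1}\mathbb E\big[\epsilon\sigma|J(t)|+VC(t)\big]\le T\,(B+UK+VC^*)+\tfrac12\|J(0)\|^2.$$

Both terms on the left are nonnegative. Drop either one, divide by $T$ and let $T\to\infty$. This proves (a) and (b), and completes the proof of Theorem 3.1. ∎

### The constants of Corollary 3.1

Note that $B_2=\frac12MS^2A_{\max}^2+MSK^2$.

(a) We always have $W_m\le\sigma A_{\max}$ and $1\le\kappa\le\sigma\le S^2$. Hence $B/\sigma\le\frac12M\sigma A_{\max}^2+\frac34K^2\le B_2$, and Theorem 3.1(a) gives the claim.

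(b) Premise (H1) gives $\mathbb E\|W\|^2\le MS^2A_{\max}^2$. Either (H2) or the condition $\sigma+2\le4MS$ gives $(\kappa+2)/4\le MS$. Hence $B\le B_2$.

(c) Premise (H1) gives $K|\rho|\le LN_{\max}MSA_{\max}\le B_4$. ∎
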